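# Ties and Discontinuities of the Minimum Volume Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact confidence sets for categorical data guarantee coverage at every sample size. The *minimum volume confidence sets* for the multinomial parameter are level-sets of an exact $p$-value, which jumps wherever another outcome is exactly as likely as the observed one. Prior work [1] described these jumps by a family of *discontinuity varieties*. This paper asks how many of the varieties can pass through one point. Equivalently, how many multinomial outcomes can be equally likely? We show that away from the boundary of the simplex, the answer does not grow with the sample size $n$. For three categories and large $n$ it is at most twelve, and twelve occurs infinitely often. For $k$ categories it is at most $(2k)!/2$, and it stays bounded as long as all counts exceed $\exp((\log n)^{2/3+\varepsilon})$. As a consequence, at every interior parameter, the largest excess of coverage over the nominal level has order exactly $n^{-(k-1)/2}$.

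## I. Introduction

A confidence set built from discrete data can rarely attain its nominal level. Outcomes are accepted or rejected whole, and outcomes with the same value of the test statistic are accepted or rejected together. The size of these ties determines how conservative the set is and how sharply its $p$-value jumps.

For $n$ samples over $k$ categories, ordering the outcomes by probability gives the sets of Sterne [2] and Chafaï and Concordet [3]. Malloy, Tripathy and Nowak [4] showed that this ordering minimizes average volume. Lin, Li, Pimentel-Alarcón and Malloy [1] studied the geometry of these *minimum volume confidence sets* (MVCs). They attached a discontinuity variety to each competing outcome and counted the vertices and regions that the varieties form. Algorithms appear in [5], [6], and jumps in one-parameter models are studied in [7].

The counts in [1] treat the varieties as being in general position, so that for $k=3$ a vertex borders four regions. Symmetry already violates this, and so does arithmetic. Since $5!\,9!\,11!=6!\,7!\,12!$, twelve outcomes of $25$ trials are equally likely under the uniform parameter. Can such coincidences accumulate as $n$ grows?

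Ties among the *most* likely outcomes are well understood [8]. For other ties, convexity gives the bound $O(n^{(k-1)(k-2)/k})$ [9], and counting theorems for transcendental sets [10], [11] give bounds of the form $O(n^{\epsilon})$ where they apply. The uniform case is a relative of Singmaster's problem on repeated binomial coefficients [12]. De Koninck, Doyon and Verreault [13] asked whether a multinomial coefficient repeats boundedly often, with $n$ also varying. Kane [14] proved boundedness for products of two factorials. Matomäki, Radziwiłł, Shao, Tao and Teräväinen [15] proved it in the interior of Pascal's triangle. We know of no earlier bound on ties that is independent of $n$ for any $k\ge3$, even at the uniform parameter.

This paper gives such a bound for every $k$ and every parameter, provided no count is very small. For $k=3$ we find the sharp constant. We follow the plan of [15]: first localize the solutions using primes, then count nearby solutions by Taylor expansion and integrality, as in [10], [14], [16]. The choice of scale and the averaging of Legendre's formula are adapted from [15], whose equidistribution estimate we use. Two further ideas are needed. At a general parameter, tied outcomes have different multinomial coefficients, and we use instead that their prime valuations are affine functions of the outcome. The local count takes place in any dimension, and we reduce it to power sums with positive weights.

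## II. Notation and Basic Definitions

Fix $k\ge2$. As in [1], $\Delta_k$ is the probability simplex, $\Delta_{k,n}$ is the set of empirical distributions of $n$ samples, and $m=|\Delta_{k,n}|$. We identify an outcome $\widehat q\in\Delta_{k,n}$ with its vector of counts $y=n\widehat q$, so that
$$\mathbb P_p(y)=\binom ny\prod_{i=1}^kp_i^{y_i},\qquad \binom ny=\frac{n!}{y_1!\cdots y_k!}.$$
Fix $\delta>0$ and $0<\varepsilon<1/3$, and put
$$Y_n=\exp\big((\log n)^{2/3+\varepsilon}\big).$$
Implied constants and the meaning of "large $n$" may depend on fixed quantities such as $k,\delta,\varepsilon$. They never depend on $p$ or on the outcomes. The letter $r$ denotes a prime, and $\{t\}$ is the fractional part of $t$.

**Definition 1** ($p$-value; MVC [1], [4]). For an observation $\widehat p$, let
$$\rho_{\widehat p}(p)=\sum_{\widehat q\,:\ \mathbb P_p(\widehat q)\le\mathbb P_p(\widehat p)}\mathbb P_p(\widehat q),\qquad \mathcal C^\star_\alpha(\widehat p)=\{p\in\Delta_k:\rho_{\widehat p}(p)\ge\alpha\}.$$

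**Definition 2** (Discontinuity variety [1]). The discontinuity variety of an outcome $\widehat q\ne\widehat p$ is the set of $p$ in the open simplex with $\mathbb P_p(\widehat q)=\mathbb P_p(\widehat p)$.

**Definition 3** (Tied set; multiplicity). A set $T$ of outcomes is **tied** if, for some $p\in\Delta_k$, all its members have the same positive probability. For $p$ in the open simplex, the **multiplicity** $\tau_{\widehat p}(p)$ is the number of outcomes exactly as likely as $\widehat p$, including $\widehat p$ itself.

Thus $\tau_{\widehat p}(p)-1$ discontinuity varieties pass through $p$. We rely on the following estimate.

**Proposition 1** (Equidistribution [15, Prop. 1.12(ii)]). *Let $\varepsilon',A>0$ and $P\ge2$. Let $I\subset[P,2P]$ be an interval, $j$ a positive integer, and $U,V$ real numbers of absolute value at most $\exp((\log P)^{3/2-\varepsilon'})$. For every smooth $\mathbb Z^2$-periodic $\Psi:\mathbb R^2\to\mathbb C$,*
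$$\sum_{r\in I}\Psi\Big(\frac Ur,\frac V{r^j}\Big)=\int_I\Psi\Big(\frac Ut,\frac V{t^j}\Big)\frac{dt}{\log t}+O_{\varepsilon',A}\Big(\frac{\|\Psi\|_{C^3}\,P}{(\log P)^A}\Big).$$

## III. Multiplicity of the Discontinuity Varieties

We first construct large tied sets. We then cover a tied set by boundedly many small blocks and count the outcomes in each block.

### A. Constructing Tied Sets

Under the uniform parameter, permuting distinct counts produces $k!$ tied outcomes. Arithmetic produces more.

**Proposition 2.** *For infinitely many $n$ there is a tied set of size $2^{\lfloor k/3\rfloor}k!$ in which every count is $n/k+O(\sqrt n)$.*

*Proof.* Let $u\ge3$. Since $(u^2-u)(u^2+u)=u^2(u^2-1)$,
$$(u^2-u-1)!\,(u^2)!\,(u^2+u-1)!=(u^2-u)!\,(u^2-2)!\,(u^2+u)!.\tag{1}$$
Both triples sum to $3u^2-2$. Put $b=\lfloor k/3\rfloor$ and choose one side of (1) for each of $u,u+2,\dots,u+2b-2$. Fill the remaining places, at most two, with $(u+2b)^2$ and then $(u+2b)^2+1$. All the integers involved are distinct. The $2^b$ choices and their permutations therefore give $2^bk!$ outcomes with the same $n$ and the same multinomial coefficient. They are tied at the uniform parameter. ∎

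### B. Covering of Tied Sets

Let $\mathrm{Aff}(T)\subset\mathbb R^T$ be the space of restrictions to $T$ of affine functions. Its dimension is at most $k$, because the counts sum to $n$. Let $v_r(y)$ be the exponent of $r$ in $\binom ny$. By Legendre's formula,
$$v_r(y)=\sum_{j\ge1}\Big(\sum_{i=1}^k\Big\{\frac{y_i}{r^j}\Big\}-\Big\{\frac n{r^j}\Big\}\Big),\tag{2}$$
and the terms with $r^j>n$ vanish. The next observation eliminates the unknown real parameter $p$.

**Observation 1.** *If $T$ is tied, then $v_r\in\mathrm{Aff}(T)$ for every prime $r$.*

*Proof.* On $T$, the function $\log\binom ny$ equals a constant minus $\sum_{i:p_i>0}y_i\log p_i$, so it is affine. If $\lambda$ is an integer vector orthogonal to $\mathrm{Aff}(T)$, then $\prod_{y\in T}\binom ny^{\lambda_y}=1$. Unique factorization gives $\sum_y\lambda_yv_r(y)=0$. Since $\mathrm{Aff}(T)$ is spanned by integer vectors, such $\lambda$ span its orthogonal complement. ∎

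For the rest of this subsection, fix $M$ and let $T$ be tied with $|T|\le M$. Let $Z$ consist of $0$ and all the counts that occur in $T$. Put
$$P_s=\exp\big(6^s(\log n)^{2/3+\varepsilon/2}\big),\qquad s=0,\dots,(kM)^2.$$
The intervals $(P_s^{1/2},P_s^3]$ are disjoint, and they outnumber the positive differences of elements of $Z$. Choose $P=P_s$ whose interval contains no such difference, and let $L=P^{1/2}$. Then
$$\log L=O\big((\log n)^{2/3+\varepsilon/2}\big)=o(\log Y_n).\tag{3}$$
For large $n$, the relation $|z-z'|\le L$ is an equivalence relation on $Z$. Inequivalent elements differ by more than $P^3=L^6$.

**Definition 4** (Cluster; block). The equivalence classes, listed in increasing order as $Z_0,\dots,Z_b$, are the **clusters**. Write
$$\nu_a(y)=\#\{i:y_i\in Z_a\}.$$
Two outcomes $y,y'\in T$ belong to the same **block** if $y_i$ and $y_i'$ lie in the same cluster for every $i$.

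We will recover each $\nu_a$ from the valuations. Let $\mathbb E$ denote the average over primes $r\in[P,2P]$, and define
$$\eta=(\log n)^{-M-2},\qquad \kappa_j(z,N)=-2\pi\,\mathbb E\big[\{z/r^j\}\sin(2\pi N/r)\big].$$

**Lemma 1.** *For $z,z',N\in[P^3,n]$:*

1. *$\kappa_j(z,N)=O(\eta)$, uniformly in $j\ge2$.*
2. *$\kappa_1(N,N)=1+O(\eta)$, and $\kappa_1(z,N)=O(\eta)$ if $z\ge N+P^3$.*
3. *$\kappa_1(z,N)=\kappa_1(z',N)+O(\eta)$ if $|z-z'|\le L$.*

The proof is in Appendix A.

**Proposition 3.** *For large $n$, every $\nu_a$ belongs to $\mathrm{Aff}(T)$.*

*Proof.* Let $W\subset\mathbb R^T$ be spanned by the constant $1$ and the $v_r$ with $r\in[P,2P]$. By Obs. 1, it suffices to show $\nu_a\in W$.

By (2), $W$ has a basis of at most $M$ integer vectors with entries in $[0,k\log n]$. The squared distance from $W$ to an integer vector outside $W$ is a ratio of Gram determinants, whose numerator is a positive integer. By Hadamard's inequality, this distance is at least
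$$(\sqrt M\,k\log n)^{-M}.\tag{4}$$

For each $a\ge1$, pick $N_a\in Z_a$ and set
$$\Phi_a(y)=-2\pi\,\mathbb E\big[v_r(y)\sin(2\pi N_a/r)\big].$$
Then $\Phi_a\in W$. Insert (2), in which only $j\le\log n/\log P$ matters. A count $z\in Z_0$ has $\{z/r^j\}\le P^{-1/2}=O(\eta)$. All other counts lie in $[P^3,n]$, where Lemma 1 applies. Therefore
$$\Phi_a(y)=\mathrm{const}+\nu_a(y)+\sum_{1\le a'<a}\kappa_1(N_{a'},N_a)\,\nu_{a'}(y)+O(\eta\log n),$$
where the constant does not depend on $y$.

Suppose by induction that $\nu_1,\dots,\nu_{a-1}\in W$. Then the integer vector $\nu_a$ lies within $O((\log n)^{-M-1})$ of $W$. For large $n$ this is less than (4), so $\nu_a\in W$. Finally, $\nu_0=k-\sum_{a\ge1}\nu_a\in W$. ∎

**Corollary 1.** *For large $n$, $T$ has at most $B_k=\binom{2k-1}{k-1}k!$ blocks. If every $\nu_a$ is constant on $T$, it has at most $k!$ blocks.*

*Proof.* The functions $1,\nu_0,\dots,\nu_b$ span a space of dimension at most $k$. Hence the values of at most $k-1$ of the $\nu_a$ determine all the others. These values are nonnegative integers with sum at most $k$. So the vector $(\nu_a(y))_a$ takes at most $\binom{2k-1}{k-1}$ values on $T$. Each value specifies the block of $y$ up to a permutation of the coordinates. ∎

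### C. Counting Ties Within a Block

Let $T$ be tied at $p$, and let $x\in T$ have positive counts. The function
$$F(w)=\sum_{i=1}^k\big[\log\Gamma(x_i+1+w_i)-\log\Gamma(x_i+1)-w_i\log p_i\big]$$
vanishes on $T-x$. Its Hessian is diagonal, with entries $\sum_{j\ge1}(x_i+w_i+j)^{-2}$. This gives the following.

**Observation 2.** *Where $0\le x_i+w_i\le n$ for all $i$, the Hessian of $F$ is at least $1/(n+1)$ times the identity. In particular, no three members of $T$ are collinear.*

For fixed $D$ and $\|w\|_\infty\le L\le\frac12\min_ix_i$, Taylor's theorem gives
$$F(w)=\nabla F(0)^Tw+\sum_{i=1}^k\sum_{d=2}^Dc_{i,d}w_i^d+O\Big(\frac{L^{D+1}}{(\min_ix_i)^D}\Big),\tag{5}$$
where
$$c_{i,d}=\frac{(-1)^d}{d}\sum_{j\ge1}(x_i+j)^{-d}=\frac{(-1)^d}{d(d-1)}x_i^{1-d}+O(x_i^{-d}).\tag{6}$$
On a small set of integer points, the single equation $F=0$ forces a polynomial equation of each degree.

**Proposition 4.** *There is $\gamma=\gamma(k)>0$ such that the following holds for large $n$. Suppose $T$ is tied, $x\in T$ has all counts at least $\delta n$, and $T\subset x+[-L,L]^k$ with $2\le L\le n^\gamma$. Then $|T|\le k!$.*

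*Proof.* Put $a_i=x_i/n\in[\delta,1]$ and
$$G_d(w)=\sum_{i=1}^ka_i(w_i/a_i)^d,\qquad d=1,\dots,k.$$
These forms have no common zero $w\ne0$ in $\mathbb C^k$. To see this, let $z_1,\dots,z_s$ be the distinct nonzero values of $w_i/a_i$. Then $G_d(w)=\sum_lb_lz_l^d$ with all $b_l>0$, and the Vandermonde matrix $(z_l^d)_{1\le d,l\le s}$ is invertible. By compactness, there is $c(k,\delta)>0$ with
$$\max_{1\le d\le k}|G_d(w)|\ge c(k,\delta)\qquad\text{for all }w\in\mathbb C^k,\ \|w\|_2=1.\tag{7}$$

For $2\le d\le k$, let $F_d$ be the Taylor polynomial of $F$ of degree $d$. By (5), $F_d=O(L^{d+1}n^{-d})$ on $T-x$. Regard the conditions
$$Q(w)=F_d(w),\qquad w\in T-x,$$
as a linear system in the coefficients of a polynomial $Q$ of degree at most $d$. The system is solvable, since $F_d$ solves it. It has boundedly many unknowns, and its matrix has integer entries of absolute value at most $L^d$. Cramer's rule on a maximal nonsingular submatrix gives a solution $Q_d$ with coefficients $O(L^{K}n^{-d})$, where $K$ depends only on $k$.

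The polynomial
$$R_d=(-1)^dd(d-1)\,n^{d-1}(F_d-Q_d)$$
vanishes on $T-x$. By (6), its part of degree $d$ differs from $G_d$ by $O(L^K/n)$ in each coefficient. The polynomial $R_1=G_1=\sum_iw_i$ also vanishes on $T-x$.

Take $\gamma<1/K$. By (7), for large $n$ the leading forms of $R_1,\dots,R_k$ have no common nonzero complex root. The homogenized system then has no solution at infinity, so its solution set is finite. By Bézout's theorem it has at most $1\cdot2\cdots k$ points. ∎

When the counts have very different sizes, terms of different degrees in (5) can cancel. A constant bound survives, as we prove in Appendix B.

**Proposition 5.** *For each $k\ge1$ there is $A_k\ge2$ with the following property. Let $L\ge2$ and $x_1,\dots,x_k\ge L^{A_k}$. If $\sum_i\log\Gamma(x_i+1+w_i)$ agrees with an affine function of $w$ on a set $S\subset\mathbb Z^k\cap[-L,L]^k$, then $|S|\le A_k$.*

### D. Bounding the Multiplicity

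**Theorem 1.** *There is a constant $C_k$, depending only on $k$, such that for large $n$ every tied set $T$ satisfies the following.*

- *(a) $|T|\le Y_n$.*
- *(b) If all counts in $T$ are at least $Y_n$, then $|T|\le C_k$.*
- *(c) If all counts in $T$ are at least $\delta n$, then $|T|\le(2k)!/2$.*
- *(d) If $k=3$ and some member of $T$ has all counts at least $\delta n$, then $|T|\le12$.*

*Proof.* Subsets of tied sets are tied, so Section III-B applies to any subset of fixed size $M$.

(a) Take $M=B_k+1$. By Cor. 1 and (3), among any $M$ members of $T$, two are within $\ell_\infty$ distance $L^*$. Here $L^*$ does not depend on the members, and $\log L^*=o(\log Y_n)$. A maximal subset of $T$ with pairwise distances greater than $L^*$ thus has at most $B_k$ members. Hence $|T|\le B_k(2L^*+1)^k\le Y_n$.

(b) Put $C_k=A_kB_k$, and suppose $|T|=M=C_k+1$. By (3), $Y_n\ge L^{A_k}$. Prop. 5 shows that each of the at most $B_k$ blocks has at most $A_k$ members, a contradiction.

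(c) Argue as in (b) with Prop. 4, and note that $B_k\,k!=(2k)!/2$.

(d) Suppose $|T|=M=13$, with the distinguished member retained. If some $\nu_a$ is not constant, Prop. 3 places $T$ on four parallel lines, one for each value $0,1,2,3$. Obs. 2 then gives $|T|\le8$.

So every $\nu_a$ is constant. There are at most six blocks, and every count in $T$ is at least $\delta n-L\ge\delta n/2$. If there is only one block, Prop. 4 gives $|T|\le6$. Otherwise we show, by Jarník's triangle argument [16], that each block has at most two members.

Let $x,x+w,x+w'$ be distinct members of one block, and let $y$ belong to another. Let $g$ be the projection of $\nabla F(0)$ onto the plane of vectors with sum zero. By Obs. 2,
$$0=F(y-x)\ge g^T(y-x)+\frac{\|y-x\|_2^2}{2n+2},$$
so $\|g\|_2\ge L^6/(2n+2)$.

On the other hand, $F(w)=F(w')=0$ and (5) show that $g^Tw$ and $g^Tw'$ are $O(L^2/n)$. By Obs. 2, $w\times w'$ is a nonzero integer vector, and it is orthogonal to $g$. Thus
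$$\|g\|_2\le\|g\times(w\times w')\|_2=\|(g^Tw')w-(g^Tw)w'\|_2=O(L^3/n).$$
Since $L\to\infty$, the two estimates are incompatible. Hence $|T|\le6\cdot2$, a contradiction. ∎

By Prop. 2, the constant in (d) is best possible for every $\delta<1/3$. For general $k$ and $\delta<1/k$, the best constant in (c) lies between $2^{\lfloor k/3\rfloor}k!$ and $(2k)!/2$, so its logarithm has order $k\log k$.

## IV. Applications: Jumps and Coverage

For $k=3$, the discontinuity varieties are lines in log-odds coordinates [1], [5]. By Obs. 2, those through a common point are distinct. If $\min_i\widehat p_i\ge\delta$ and $n$ is large, Theorem 1(d) shows that at most eleven varieties and twenty-two continuity regions meet at any vertex. Identity (1) attains both numbers.

For general $k$, the theorem controls every jump of the $p$-value on the confidence set.

**Corollary 2.** *Fix $\alpha\in(0,1)$. For large $n$, suppose $\min_i\widehat p_i\ge\delta$ and $p\in\mathcal C_\alpha^\star(\widehat p)$. Then $\tau_{\widehat p}(p)\le(2k)!/2$, and*
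$$\limsup_{p'\to p}\rho_{\widehat p}(p')-\liminf_{p'\to p}\rho_{\widehat p}(p')=(\tau_{\widehat p}(p)-1)\,\mathbb P_p(\widehat p)=O\big(n^{-(k-1)/2}\big).$$

*Proof.* As noted in [5], $\rho_{\widehat p}(p)\le m\,\mathbb P_p(\widehat p)$. So every outcome tied with $\widehat p$ has probability at least $\alpha/m$. By Hoeffding's inequality, each such outcome, including $\widehat p$, is within $\sqrt{\log(m/\alpha)/(2n)}=o(1)$ of $p$ in every coordinate. Theorem 1(c) therefore applies with $\delta/2$.

Near $p$, only the other tied outcomes can enter or leave the sum defining $\rho_{\widehat p}$. Put $x=n\widehat p$ and $\theta=-\nabla F(0)$. Strict convexity gives $\theta^T(y-x)>0$ for each of these outcomes $y$. At $p_i'\propto p_ie^{s\theta_i}$, all of them are absent from the sum for $s>0$ and present for $s<0$. Letting $s\to0$ gives the equality. Finally, $\mathbb P_p(\widehat p)\le\mathbb P_{\widehat p}(\widehat p)=O(n^{-(k-1)/2})$ by Stirling's formula. ∎

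Next we determine how conservative the MVCs are. Define
$$\mathcal E(p)=\sup_{0<\alpha<1}\Big[\mathbb P_p\big(p\in\mathcal C^\star_\alpha(\widehat p)\big)-(1-\alpha)\Big],\qquad \mu(p)=\frac1{\sqrt{(2\pi n)^{k-1}p_1\cdots p_k}}.$$

**Corollary 3.** *Uniformly over all $p$ with $\min_inp_i\ge2Y_n$,*
$$(1-o(1))\,\mu(p)\le\mathcal E(p)\le(C_k+o(1))\,\mu(p).$$

*Proof.* List the classes of equally likely outcomes in increasing order of individual probability. Let $s_j$ be the total mass of the first $j$ classes, so that $\rho=s_j$ on the $j$th class. For $s_{j-1}<\alpha\le s_j$, the excess coverage is $\alpha-s_{j-1}$. Hence $\mathcal E(p)$ is the largest mass of a class.

A most likely outcome satisfies $y_ip_l\le(y_l+1)p_i$ for all $i,l$. Summing over either index gives $|y_i-np_i|\le k$. By Stirling's formula, its probability is $(1+o(1))\mu(p)$, which proves the lower bound.

By Chernoff's bound, the outcomes with a count below $Y_n$ have total mass at most $ke^{-Y_n/4}=o(\mu(p))$. By Theorem 1(b), each class contains at most $C_k$ other outcomes. ∎

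This conclusion fails for the exact confidence sets based on Pearson's statistic. At the uniform parameter that statistic is $\frac kn\sum_iy_i^2-n$, with mean $k-1$. With probability at least $1/2$ it lies in $[0,2k]$, where it takes at most $2n+1$ values. Its largest excess coverage is therefore at least $1/(4n+2)$, for every $k$. For $k\ge4$, the MVCs improve on this by a power of $n$.

## V. Summary

We bounded the number of discontinuity varieties of the exact multinomial $p$-value that can meet at a point. Away from the boundary of the simplex, the number of equally likely outcomes is bounded in terms of $k$ alone, and the sharp bound for three categories is twelve. This determines the order of the excess coverage of the MVCs at every interior parameter. The results hold for large $n$, and we have not computed the threshold. The sharp constant for $k\ge4$ remains open. So does boundedness when counts below $Y_n$ are allowed, where we obtain only the bound $Y_n=n^{o(1)}$.

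## Appendix

### A. Averages over Primes

We prove Lemma 1, adapting [15, Sec. 3]. Write $\mathbf e(t)=\exp(2\pi it)$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$.

Since $\log P\ge(\log n)^{2/3+\varepsilon/2}$, Prop. 1 applies with $\varepsilon'=\varepsilon/2$ whenever $|U|,|V|\le n^2$. The number of primes in $[P,2P]$ has order $P/\log P$. Choose $A$ so large that the error in Prop. 1, divided by this number, is $O(\|\Psi\|_{C^3}\eta^4)$.

*Oscillating terms.* We claim that for any interval $I\subset[P,2P]$, any $j\ge2$, and $P^3\le|U|\le n^2$, $|V|\le n^2$,
$$\mathbb E\big[\mathbf 1_I(r)\,\mathbf e(U/r+V/r^j)\big]=O(\eta^2).\tag{8}$$
In the corresponding integral, substitute $t=P/s$ with $s\in[1/2,1]$. The phase becomes $\phi(s)=as+bs^j$ with $|a|\ge P^2$. The weight is monotone and of size $O(P/\log P)$.

The derivative $\phi'$ is monotone, and $s\phi''=(j-1)(\phi'-a)$. So the range splits into at most three intervals, on each of which $|\phi'|\ge|a|/2$ or $|\phi''|\ge|a|/2$. Van der Corput's first and second derivative tests bound the integral by $O(|a|^{-1/2}P/\log P)$. This proves (8).

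*Truncation.* With $H=\lceil\eta^{-2}\rceil$, the truncated Fourier series of the fractional part gives
$$\{t\}=\frac12-\sum_{h=1}^H\frac{\sin2\pi ht}{\pi h}+O\big(\eta+\mathbf 1_{\|t\|\le\eta}\big).\tag{9}$$
Let $I=\{t\in[P,2P]:z/t^j\ge3\eta\}$. Primes outside $I$ contribute $O(\eta)$ to $\kappa_j(z,N)$. For $j=1$ we have $I=[P,2P]$.

We check that the primes in $I$ with $\|z/r^j\|\le\eta$ have proportion $O(\eta)$. Majorize this condition by a smooth periodic function with values in $[0,1]$, support in $\|\cdot\|\le2\eta$, and $C^3$ norm $O(\eta^{-3})$. By Prop. 1, it suffices to show that
$$\{t\in I:\|z/t^j\|\le2\eta\}$$
has length $O(\eta P)$. On this set, $z/t^j$ is within $2\eta$ of a positive integer $u$. Each $u$ accounts for length $O(\eta P/(ju))$. The largest and smallest relevant $u$ have ratio at most $2^{j+1}$, so $\sum1/u=O(j)$, as required.

*Conclusion.* Insert (9) into the definition of $\kappa_j$. The constant $1/2$ contributes $O(\eta^2)$, by (8) with $V=0$. Thus
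$$\kappa_j(z,N)=\sum_{h=1}^H\frac1h\,\mathbb E\Big[\mathbf 1_I(r)\Big(\cos2\pi\Big(\frac{hz}{r^j}-\frac Nr\Big)-\cos2\pi\Big(\frac{hz}{r^j}+\frac Nr\Big)\Big)\Big]+O(\eta).$$
For $j\ge2$, (8) bounds the sum by $O(\eta^2\log H)=O(\eta)$. This is part 1.

For $j=1$, (8) with $V=0$ removes the second cosine and leaves
$$\kappa_1(z,N)=\sum_{h=1}^H\frac1h\,\mathbb E\cos\frac{2\pi(hz-N)}r+O(\eta).$$
If $z\ge N+P^3$, then (8) applies to every term. If $z=N$, it applies to every term except $h=1$, which equals one. This is part 2. Changing $z$ by at most $L$ changes the sum by at most $2\pi HL/P=O(\eta)$, which is part 3. ∎

### B. Counts of Unequal Size

We prove Prop. 5. We use Turán's second main theorem [17, Ch. 5] in the case of positive weights. For integers $s\ge0$ and $l\ge1$, there is $c(s,l)>0$ with the following property. For all $b_1,\dots,b_l>0$ and $z_1,\dots,z_l\in\mathbb C$, some $j\in\{s+1,\dots,s+l\}$ satisfies
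$$\Big|\sum_ib_iz_i^j\Big|\ge c(s,l)\,\min_ib_i\,\max_i|z_i|^j.\tag{10}$$

We argue by induction on $k$. Strict convexity gives $A_1=2$. Suppose the statement holds for $k-1$ and fails for $k$. Then for every integer $\ell\ge2$ there is a counterexample $(L,x,S)$ with $\min_ix_i\ge L^\ell$ and $|S|>\ell$. Order the coordinates so that $x_1$ is smallest.

For large $\ell$, each slice of $S$ with $w_1$ fixed has at most $A_{k-1}$ points. Hence the number of values of $w_1$ on $S$ tends to infinity. Let $F$ now denote $\sum_i\log\Gamma(x_i+1+w_i)$ minus the affine function. It vanishes on $S$ and satisfies (5) and (6), with an affine term in place of the linear one.

*Passing to a limit.* Take the ultraproduct of these examples along a nonprincipal ultrafilter on $\ell$, keeping the names $L,x,S,F$. The ultrapower ${}^*\mathbb C$ is an algebraically closed field. Define the *exponent* of $\zeta\in{}^*\mathbb C$ as the limit of $\log|\zeta|/\log x_1$ along the ultrafilter, taken in $[-\infty,\infty]$. The exponent of a finite sum is at most the largest exponent of its terms. Let $\xi_i\in[1,\infty]$ be the exponent of $x_i$, so that $\xi_1=1$.

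The elements of ${}^*\mathbb Z$ bounded in absolute value by some fixed power of $L$ form a ring. Let $\mathbb K\subset{}^*\mathbb C$ be the algebraic closure of its fraction field. Apply Cauchy's bound on polynomial roots to a nonzero $\zeta\in\mathbb K$ and to $1/\zeta$. It gives $L^{-c}\le|\zeta|\le L^c$ for some fixed $c$. Thus every nonzero element of $\mathbb K$ has exponent zero.

*A branch at infinity.* We have $S\subset\mathbb K^k$, and $w_1$ takes infinitely many values on $S$. The Zariski closure of $S$ therefore contains an irreducible curve on which $w_1$ is not constant. On the smooth projective model of this curve, $w_1$ has a pole. Expand the coordinates there as Laurent series $\omega_i(t)\in\mathbb K((t))$. Every $Q\in\mathbb K[w]$ that vanishes on $S$ satisfies $Q(\omega(t))=0$.

Let $\mathcal J$ be the set of indices for which $\omega_i$ has a pole, so that $1\in\mathcal J$. For $i\in\mathcal J$, write
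$$\omega_i(t)=\beta_it^{-e_i}+\cdots,\qquad \beta_i\ne0,\quad e_i\ge1.$$
Let $E$ be the least common multiple of these $e_i$.

*Extracting a power sum.* Let $N\ge2E$ be a fixed multiple of $E$. For $Q$ of degree at most $N$, let $\Lambda(Q)$ be the coefficient of $t^{-N}$ in $Q(\omega(t))$. This functional vanishes on every $Q$ that vanishes on $S$. By finite-dimensional linear algebra, it is a finite combination
$$\Lambda(Q)=\sum_w\lambda_wQ(w),\qquad w\in S,\quad\lambda_w\in\mathbb K.$$
It kills $w_i^d$ unless $i\in\mathcal J$ and $d\ge N/e_i$. In particular, it kills affine functions. Since $\sum_w\lambda_wF(w)=0$, expansion (5) with $D=N$ shows that
$$\sum_{i\in\mathcal J}\ \sum_{d=N/e_i}^{N}c_{i,d}\,\Lambda(w_i^d)\quad\text{has exponent at most }-N.\tag{11}$$
By (6), the term $(i,d)$ has exponent at most $(1-d)\xi_i$. When $d=N/e_i$, we have $\Lambda(w_i^d)=\beta_i^d$.

The functions $N\mapsto(1-N/e_i)\xi_i$, for $i\in\mathcal J$ with $\xi_i<\infty$, are finitely many lines. For all large $N$, their maximum is attained on a fixed nonempty set $\mathcal I$ of indices that share one line. These indices have common values $\xi_i=\xi$ and $e_i=e$. Put $d=N/e$. Comparison with the index $1$ gives
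$$(1-d)\xi\ge1-N/e_1>-N.$$
Every term of (11), other than the terms $(i,d)$ with $i\in\mathcal I$, has exponent strictly below $(1-d)\xi$. So does the contribution of the error in (6) to those remaining terms. It follows that, for every sufficiently large multiple $d$ of $E$,
$$\sum_{i\in\mathcal I}x_i(\beta_i/x_i)^d\quad\text{has exponent strictly below }(1-d)\xi.\tag{12}$$

Finally, apply (10) to each example with $b_i=x_i$ and $z_i=(\beta_i/x_i)^E$ for $i\in\mathcal I$, and with a large fixed $s$. There are finitely many choices of $j$, so one of them works along the ultrafilter. For $d=jE$, the right side of (10) has exponent exactly $(1-d)\xi$. This contradicts (12). ∎
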